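\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[T1]{fontenc}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\Hinf}{\mathcal{H}_\infty}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{On the Optimality of Toeplitz Sections among\\ Linear Matrix Approximations of the $\Hinf$-norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given a stable LTI system $G$ with real coefficients, the power method of Wahlberg et al.\ estimates $\norm{G}_\infty$ through the norm of the $n$-step Toeplitz section $T_n$. Tu, Boczar and Recht showed that the worst-case error of this approximation has order $n^{-2}$. We ask whether any other matrix of the same size that depends linearly on $G$ can do better. For systems with at least two inputs and two outputs, none can. Every such matrix has worst-case relative error $\Omega(\min\{1,(d/n)^2\})$ on finite impulse response (FIR) systems of degree $d\ge 10$, and the block Toeplitz section attains this rate. For systems with one input or one output, the section is not optimal. Reweighting its entries, using a known bound on the memory of $G$, and restricting it to time-symmetric inputs lowers the error to $O((d/n)^4)$, and this rate is the best possible. We also show that matrices which are polynomials of bounded degree in $G$ cannot converge faster than a fixed power of $n$. All of our results concern the approximation error in the absence of noise.
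\end{abstract}

\section{Introduction}

The $\Hinf$-norm of a stable linear time-invariant (LTI) system $G$ can be estimated without fitting a model. Wahlberg et al.~\cite{wahlberg} do so by running power iteration on the $n$-step section $T_n(g)$ of the convolution operator of $G$, with each matrix-vector product supplied by an experiment. This computes $\norm{T_n(g)}$, which is in general smaller than $\norm{G}_\infty$. Building on B\"ottcher and Grudsky~\cite{bg}, Tu, Boczar and Recht~\cite{tbr} bounded the difference by an explicit quantity of order $n^{-2}$. They also showed, with a two-tap filter, that no better exponent holds for $T_n(g)$.

Their example leaves open whether $T_n(g)$ is the right matrix to iterate on. An experimenter may window or filter the signals, use periodic inputs, change basis, reverse time, or add the outputs of several experiments. Each of these choices replaces $T_n(g)$ by another matrix $L(g)$ that depends linearly on the impulse response. We call such a matrix a \emph{linear surrogate}.

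This paper determines the accuracy of the best linear surrogate of a given size. Let $k$ be the smaller of the numbers of inputs and outputs, and allow $L(g)$ to have $kn$ columns and any number of rows. For real FIR systems of degree at most $d$, with $d\ge10$, we prove that
\[
\inf_L\ \sup_{G\ne0}\ \frac{\bigl|\norm{L(g)}-\norm{G}_\infty\bigr|}{\norm{G}_\infty}
\ \asymp\
\begin{cases}
\min\{1,(d/n)^2\} & \text{if } k\ge2,\\
\min\{1,(d/n)^4\} & \text{if } k=1,
\end{cases}
\]
with universal constants. The same rates hold for exponentially stable systems, with $d$ replaced by a known bound on a time constant.

For multivariable systems, then, the rate found in \cite{tbr} is a limit on every linear surrogate. In the single-input single-output (SISO) setting of \cite{tbr}, however, the error can be squared. The matrix that achieves this is built from the entries of $T_n(g)$, and a product with it takes three experiments of length $n$. The length needed for accuracy $\eps$ drops from order $\eps^{-1/2}$ to order $\eps^{-1/4}$.

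Finally, we return to the observation of \cite{tbr} that, at fixed additive accuracy, the necessary length grows with the gain of $G$ while the cost of FIR identification does not. No linear surrogate removes this growth, and we prove a polynomial lower bound for surrogates of any fixed degree as well.

\section{Related Work}

The closest work is that of Tu, Boczar and Recht~\cite{tbr} and B\"ottcher and Grudsky~\cite{bg}. Both analyze the unmodified section, so their lower bounds apply to that matrix only. Rojas et al.~\cite{rojas} study the power method in the presence of noise, and Oomen et al.~\cite{oomen} treat multivariable systems. Koch et al.~\cite{koch} relate finite- and infinite-horizon input/output properties computed from data. The statistical costs of identification and of norm estimation are studied in \cite{coarse,minimax}. Those bounds count noisy experiments, whereas ours count the columns of a matrix.

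Approximating an extremum by an eigenvalue is also the idea behind Lasserre's measure-based hierarchy for polynomial optimization~\cite{lasserre}. On the hypercube, de Klerk and Laurent~\cite{dkl} showed that its rate is inverse quadratic in the level. This is again a statement about one particular family of matrices.

A linear surrogate describes an approximation of the $\Hinf$ unit ball by a linear matrix inequality (LMI) with no auxiliary variables. Exact descriptions of this kind, and their sizes, are studied by Helton and Vinnikov~\cite{hv} and Kummer~\cite{kummer}. Raghavendra et al.~\cite{rrsw} give lower bounds for approximate descriptions of certain high-dimensional hyperbolicity cones. We are not aware of an earlier proof that the block section is rate-optimal among linear surrogates, or of an earlier linear surrogate for the $\Hinf$-norm with fourth-order error.

Several ingredients of our proofs are classical. The lower bound makes quantitative the correspondence between the faces of an LMI set and the kernels of its pencil, due to Ramana and Goldman~\cite{rg}. It also uses a standard random-sign (cotype) argument, and the trace bound on the rank of a nearly diagonal matrix (see Alon~\cite{alon}). The weights in our construction are modeled on the ground state substitution for Schr\"odinger operators. The idea of gaining accuracy by writing a nonnegative symbol as a sum of squares is familiar from the inequality of Fefferman and Phong~\cite{fp}.

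\section{Notation}

We write $j=\sqrt{-1}$, $\abs{\,\cdot\,}$ for the Euclidean norm of a function value, $\norm{\cdot}_2$ for the $\ell^2$ or $L^2$ norm, $\norm{\cdot}$ for the operator norm, and $\norm{\cdot}_F$ for the Frobenius norm. The Fourier transform of a sequence is $\widehat u(\theta)=\sum_t u_te^{-jt\theta}$, and an unadorned $\int$ denotes the average over $[-\pi,\pi]$. Products of sequences are entrywise. The letters $c$ and $C$ denote positive constants, which depend only on their subscripts and may change from line to line.

A system is a transfer function $G(z)=\sum_{l\ge0}g_lz^{-l}$ with $g_l\in\R^{p\times q}$, and $k=\min\{p,q\}$. We abbreviate $G(e^{j\theta})$ to $G(\theta)$, use primes for derivatives in $\theta$, and set $\norm{G}_\infty=\max_\theta\norm{G(\theta)}$. The section $T_n(g)=(g_{s-t})_{s,t}$ has $n\times n$ blocks, where $g_l=0$ for $l<0$.

Let $\cF_d$ be the space of systems with $g_l=0$ for $l>d$. For $\tau\ge1$, let $\cB_\tau$ be the class of systems that are analytic and satisfy $\norm{G(z)}\le e\norm{G}_\infty$ on $\abs{z}>e^{-1/\tau}$. The maximum principle gives $\cF_d\subset\cB_\tau$ for $d\le\tau$. If $G$ has stability radius $\rho$ and $\rho<\gamma<1$, the three circles theorem gives
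\begin{equation}\label{eq:tau}
G\in\cB_\tau\quad\text{for}\quad \tau=\frac{1+\log\bigl(\norm{G(\gamma z)}_\infty/\norm{G}_\infty\bigr)}{1-\gamma}.
\end{equation}
By Cauchy's estimate, every $G\in\cB_\tau$ satisfies
\begin{equation}\label{eq:cauchy}
\norm{G^{(l)}}_\infty\le e\,l!\,\tau^l\,\norm{G}_\infty .
\end{equation}

\section{Results}

A \emph{linear surrogate of order $n$} is a real-linear map $L$ from a space of systems to complex matrices of a fixed shape with at most $kn$ columns. The section $T_n(g)$ is an example, after transposition if $p<q$. We say that $L$ has \emph{relative error} $\eps$ on a class of systems if
\[
\bigl|\norm{L(g)}-\norm{G}_\infty\bigr|\le\eps\norm{G}_\infty
\]
for every $G$ in the class. The map may be tailored to the class, and it may err in either direction.

\begin{thm}\label{thm:main}
\textbf{(Main Result.)} Let $d\ge10$, and suppose that a linear surrogate of order $n$ has relative error $\eps$ on $\cF_d$. Then
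\[
\eps\ge c\min\{1,(d/n)^2\}\quad\text{if }k\ge2,
\qquad\qquad
\eps\ge c\min\{1,(d/n)^4\}\quad\text{if }k=1,
\]
where $c>0$ is a universal constant.
\end{thm}

The two exponents have the following origin. For each possible peak frequency, a surrogate must contain a vector that detects a peak there, and its size is governed by how many of these vectors are nearly orthogonal. With one channel, two of them are forced apart once their frequencies differ by about $\eps^{1/4}/d$. With two channels, a peak also has a direction. Peaks with well-separated directions are forced apart as soon as their frequencies differ by about $\eps^{1/2}/d$.

Section~\ref{sec:opt} shows that both bounds are attained up to universal constants.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We first pass to a Hermitian eigenvalue problem. Put
\[
m=\lfloor d/10\rfloor\ge d/20,\qquad b=\min\{k,2\},\qquad k'=\lfloor k/b\rfloor\ge k/3 .
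\]
Let $\cP$ be the real vector space of Hermitian-valued polynomials $P(\theta)=\sum_{\abs{l}\le5m}P_le^{-jl\theta}$ whose coefficients $P_l$ are real and block diagonal, with $k'$ blocks of size $b\times b$. A single $b\times b$ polynomial stands for the element of $\cP$ that repeats it in every block, and a scalar stands for a multiple of the identity. Inequalities between elements of $\cP$ are meant at every $\theta$. Write $\mu(P)=\min_\theta\lambda_{\min}(P(\theta))$.

A \emph{$(\delta,\Lambda)$-pencil} is a map $R(P)=R_0+R_1(P)$ from $\cP$ to Hermitian matrices, with $R_1$ linear, such that $\norm{R_1(P)}\le\Lambda\norm{P}_\infty$ and
\begin{equation}\label{eq:pencil}
\mu(P)\le\lambda_{\min}(R(P))\le\mu(P)+\delta\qquad\text{whenever }\norm{P}_\infty\le8 .
\end{equation}

\begin{lem}\label{lem:rank}
Let $\Lambda\ge1$ and $0<\delta\le2^{-13}\Lambda^{-3}$. For every $(\delta,\Lambda)$-pencil there is an $E\in\cP$ with
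\[
\rank R_1(E)\ge c_\Lambda\, mk'\,\delta^{-b/4}.
\]
\end{lem}

\begin{proof}
Set $x=\cos m\theta$ and $y=\sin m\theta$. Note that $x$, $jy$ and $y^2$ have real Fourier coefficients. We define $E$, together with a family of test polynomials $F_a\in\cP$, as follows.
\begin{itemize}
\item If $b=1$, the parameter is $a=t\in[-\frac12,\frac12]$. We take $F_a=(x-t)^2$ and $E=1$.
\item If $b=2$, the parameter is $a=(t,\xi)$, with $t$ as before and $\xi\in\R^2$, $\abs{\xi}\le\frac12$. With $e_2=(0,1)^{\mathsf T}$, we take
\[
Z_\xi=\begin{pmatrix}1&\ \xi_1+j\xi_2y\end{pmatrix},\qquad F_a=(x-t)^2+Z_\xi^*Z_\xi,\qquad E=y^2e_2e_2^* .
\]
\end{itemize}
In both cases $F_a$ is singular wherever $x=t$, and
\begin{equation}\label{eq:wells}
(x-t)^2\preceq F_a\preceq4,\qquad 0\preceq E\preceq1,\qquad F_a+E\succeq\tfrac1{16}.
\end{equation}
Only the last inequality for $b=2$ needs comment. If $\abs{x}\ge\frac34$, then $(x-t)^2\ge\frac1{16}$. Otherwise $y^2\ge\frac7{16}$, and we use $Z_\xi^*Z_\xi\succeq\operatorname{diag}(\frac12,-\frac14)$.

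Put $\eta=256\Lambda^3\delta\le\frac1{32}$. By \eqref{eq:pencil}, $R(F_a)\succeq0$. Let $V_a$ be the span of the eigenvectors of $R(F_a)$ with eigenvalue at most $\eta$. Since $R_1(E)=R(F_a+E)-R(F_a)$, we have
\begin{equation}\label{eq:diag}
\ip{R_1(E)v}{v}\ge\tfrac1{16}-\eta\ge\tfrac1{32}\qquad\text{for every unit }v\in V_a .
\end{equation}
We will show that the spaces $V_a$ are large, and that they are nearly orthogonal with respect to $R_1(E)$.

\medskip\noindent\emph{Step 1: the dimension of $V_a$.}
The Fej\'er kernel $f(\theta)=\bigl(\frac{\sin(m\theta/2)}{m\sin(\theta/2)}\bigr)^2$ has degree $m-1$ and satisfies $f(0)=1$. Its $m$ translates by multiples of $2\pi/m$ sum to one. For $0\le l<m$, let $\theta_l=(\arccos t+2\pi l)/m$, so that $x=t$ at $\theta_l$. Place $\frac12(f(\theta-\theta_l)+f(\theta+\theta_l))I_b$ in one diagonal block and zero in the others. This gives $mk'$ elements $\Psi_i\in\cP$. They are positive semidefinite and sum to the identity, and each satisfies $\mu(F_a-4\delta\Psi_i)\le-2\delta$.

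Let $v$ be a unit eigenvector for the least eigenvalue of $R(F_a-4\delta\Psi_i)$. By \eqref{eq:pencil},
\[
\ip{R(F_a)v}{v}+\delta\le4\delta\ip{R_1(\Psi_i)v}{v}.
\]
It follows that $\norm{R_1(\Psi_i)v}_2\ge\frac14$ and $\ip{R(F_a)v}{v}\le4\Lambda\delta$. Let $\Pi$ be the orthogonal projection onto $V_a$. The second inequality gives $\norm{v-\Pi v}_2\le\sqrt{4\Lambda\delta/\eta}=1/(8\Lambda)$, and so the first gives $\norm{R_1(\Psi_i)\Pi}\ge\frac18$. Every signed sum of the $\Psi_i$ has norm at most one. Averaging over independent random signs, we get
\begin{equation}\label{eq:dim}
\frac{mk'}{64}\le\sum_i\norm{R_1(\Psi_i)\Pi}_F^2
=\mathbb{E}\,\Bigl\lVert R_1\Bigl(\sum_i\pm\Psi_i\Bigr)\Pi\Bigr\rVert_F^2\le\Lambda^2\dim V_a .
\end{equation}

\medskip\noindent\emph{Step 2: a bound on cross terms.}
Fix unit vectors $v\in V_a$ and $w\in V_{a'}$, and write $B(Q)=\ip{R_1(Q)v}{w}$. Suppose that $\zeta\ge\sqrt\eta$ and that $P,Q\in\cP$ satisfy
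\begin{equation}\label{eq:dom}
-P\preceq Q\preceq P,\qquad P\preceq4F_a,\qquad P\preceq4F_{a'}+4\zeta^2 .
\end{equation}
We claim that
\begin{equation}\label{eq:cross}
\abs{B(Q)}\le20\sqrt\eta\,\zeta .
\end{equation}
Let $X$ be either of $X_\pm=(P\pm Q)/8$. Then $0\preceq X\preceq F_a$ and $X\preceq F_{a'}+\zeta^2$. Because $R$ is affine,
\[
R(X)=2R(F_a)-R(2F_a-X)=2R(F_{a'})-R(2F_{a'}-X).
\]
All of these arguments have norm at most $8$. Moreover, $2F_a-X\succeq0$ and $2F_{a'}-X\succeq-\zeta^2$. Hence \eqref{eq:pencil} yields
\[
R(X)\succeq0,\qquad\ip{R(X)v}{v}\le2\eta,\qquad\ip{R(X)w}{w}\le2\eta+\zeta^2\le3\zeta^2 .
\]
By Cauchy--Schwarz, $\abs{\ip{R(X)v}{w}}\le\sqrt{6\eta}\,\zeta$. Now \eqref{eq:cross} follows from $R_1(Q)=4(R(X_+)-R(X_-))$. Since $R_1(Q)$ is Hermitian, \eqref{eq:cross} also holds when $a$ and $a'$ are exchanged in \eqref{eq:dom}.

\medskip\noindent\emph{Step 3: decomposing $E$.}
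Let $t$ and $s$ be the first coordinates of $a$ and $a'$, and put $h=\abs{s-t}$. Since $(x-t)^2\le2(x-s)^2+2h^2$, Step~2 with $\zeta=h$ shows that, for $h\ge\sqrt\eta$,
\begin{equation}\label{eq:simple}
\abs{B(Q)}\le20\sqrt\eta\,h\qquad\text{if }\ \pm Q\preceq(x-t)^2\ \text{ or }\ \pm Q\preceq(x-s)^2 .
\end{equation}

For $b=1$ we use the identity
\[
(s-t)^3=(3s-t-2x)(x-t)^2+(2x+s-3t)(x-s)^2 .
\]
Both linear factors are bounded by $4$ in absolute value. Thus \eqref{eq:simple} gives $\abs{B(E)}\le160\sqrt\eta/h^2$ for $h\ge\sqrt\eta$.

For $b=2$ we can save a power of $h$. Write $a'=(s,\xi')$ and $\omega=\abs{\xi-\xi'}\le1$, and assume that $h\omega\ge\sqrt\eta$. Define
\[
\psi=(\xi_1-\xi_1')y^2+j(\xi_2-\xi_2')y,\qquad
Y=\overline\psi\,e_2Z_\xi+\psi\,Z_\xi^*e_2^*,\qquad
\widetilde Y=\overline\psi\,e_2Z_{\xi'}+\psi\,Z_{\xi'}^*e_2^* .
\]
Then $\abs\psi\le\omega$. Since $Z_\xi-Z_{\xi'}=\bigl((\xi_1-\xi_1')+j(\xi_2-\xi_2')y\bigr)e_2^*$, we have $Y-\widetilde Y=2\omega^2E$. Expanding $h^2=((x-t)-(x-s))^2$ therefore gives
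\begin{equation}\label{eq:identity}
h^2E=(x-t)^2E+(x-s)^2E-\frac{(x-t)(x-s)Y}{\omega^2}+\frac{(x-t)(x-s)\widetilde Y}{\omega^2}.
\end{equation}
Each term has real coefficients and degree at most $5m$, so it lies in $\cP$. The first two terms are covered by \eqref{eq:simple}. For the third, write
\[
Q=(x-t)(x-s)Y=A_1^*A_2+A_2^*A_1,\qquad A_1=(x-t)\psi e_2^*,\qquad A_2=(x-s)Z_\xi .
\]
Then
\[
\pm Q\preceq A_1^*A_1+A_2^*A_2\preceq P:=\omega^2(x-t)^2+(x-s)^2Z_\xi^*Z_\xi .
\]
From $\abs{x-s}\le\frac32$ we get $P\preceq\frac94F_a$. From $Z_\xi^*Z_\xi\preceq\frac54$ we get $P\preceq\frac{13}4(x-s)^2+2h^2\omega^2$. Hence \eqref{eq:dom} holds with $\zeta=h\omega$, and $\abs{B(Q)}\le20\sqrt\eta\,h\omega$. The fourth term is handled in the same way, with $a$ and $a'$ exchanged. Substituting these bounds in \eqref{eq:identity} gives $\abs{B(E)}\le80\sqrt\eta/(h\omega)$.

We always have $\abs{B(E)}\le\Lambda$. For all parameters, therefore,
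\begin{equation}\label{eq:kappa}
\abs{B(E)}\le\kappa(a,a'):=160\Lambda\cdot
\begin{cases}
\min\{1,\sqrt\eta/h^2\}&\text{if }b=1,\\
\min\{1,\sqrt\eta/(h\omega)\}&\text{if }b=2.
\end{cases}
\end{equation}

\medskip\noindent\emph{Step 4: counting.}
Draw $a$ and $a'$ independently and uniformly from the parameter set. Then $h$ has density at most $2$. When $b=2$, it is independent of $\omega$, and $\mathbb{E}\,\omega^{-1}$ is a finite constant because $\xi$ ranges over a two-dimensional disc. We have
\[
\int_0^\infty\min\Bigl\{1,\frac\eta{h^4}\Bigr\}\,dh=\frac43\eta^{1/4},\qquad
\int_0^\infty\min\Bigl\{1,\frac\eta{h^2\omega^2}\Bigr\}\,dh=\frac{2\sqrt\eta}{\omega}.
\]
In both cases, it follows that $\mathbb{E}\kappa^2\le C\Lambda^2\eta^{b/4}$.

For any $K$ we can thus find $a_1,\dots,a_K$ with $\sum_{i\ne l}\kappa(a_i,a_l)^2\le CK^2\Lambda^2\eta^{b/4}$. Put $D=\lceil mk'/(64\Lambda^2)\rceil$. By \eqref{eq:dim}, there are matrices $O_i$ with $D$ orthonormal columns in $V_{a_i}$. Consider the Hermitian block matrix $M=(O_i^*R_1(E)O_l)_{i,l=1}^K$. By \eqref{eq:diag} and \eqref{eq:kappa},
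\[
\tr M\ge KD/32,\qquad\norm{M}_F^2\le D\Lambda^2\bigl(K+CK^2\eta^{b/4}\bigr).
\]
Finally, $\rank R_1(E)\ge\rank M\ge(\tr M)^2/\norm{M}_F^2$. Letting $K\to\infty$ proves the lemma.
\end{proof}

It remains to build a pencil from a surrogate $L$. We may assume that $0<\eps\le2^{-21}$. For $P\in\cP$, the function $e^{-5jm\theta}P(\theta)$, padded with zeros to size $p\times q$, is a system in $\cF_d$ with norm $\norm{P}_\infty$. Let $g_P$ be its impulse response, and set
\begin{equation}\label{eq:dilation}
\cL(P)=\begin{pmatrix}0&L(g_P)\\L(g_P)^*&0\end{pmatrix}.
\end{equation}
This matrix has rank at most $2kn$, and its largest eigenvalue is $\norm{L(g_P)}$. If $\norm{P}_\infty\le8$, then $\norm{8-P}_\infty=8-\mu(P)\le16$. Consequently
\[
R(P)=(8+16\eps)I-\cL(8-P)
\]
is a $(32\eps,2)$-pencil with $R_1=\cL$. Lemma~\ref{lem:rank} gives $2kn\ge c\,dk\,\eps^{-b/4}$, which is Theorem~\ref{thm:main}. \qed

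\subsection{Optimality of Theorem~\ref{thm:main}}\label{sec:opt}

We now give surrogates that attain both rates. It suffices to treat odd $n=2N-1$, and we index time by $-N<t<N$. Let $(Ju)_t=u_{-t}$ denote time reversal. Fix $\tau\ge1$, and define
\[
\alpha_t=\frac{2}{N+t}-\frac{2}{N-t},\qquad
r_t=\frac1{N+t}+\frac1{N-t},\qquad
\chi_t=\sqrt{1+(7\tau r_t)^4}.
\]
The sequence $\alpha$ is odd, $r$ and $\chi$ are even, and $\abs{\alpha_t}\le2r_t$. For a system with one input, the \emph{weighted section} is
\begin{equation}\label{eq:S}
S_n(g)=\bigl(W_{st}\,g_{s-t}\bigr)_{s,t}\;\frac{I+J}2,\qquad
W_{st}=\frac{1+\alpha_t(s-t)-\frac12\alpha_t^2(s-t)^2}{\chi_t}.
\end{equation}
For a system with one output, we apply this definition to $G^{\mathsf T}$.

\begin{thm}\label{thm:upper}
Let $G\in\cB_\tau$ and let $n$ be odd. There is a universal constant $C$ such that the following hold.
\begin{enumerate}
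\item[(i)] For every $k$, we have $\ 0\le\norm{G}_\infty-\norm{T_n(g)}\le C(\tau/n)^2\norm{G}_\infty$.
\item[(ii)] If $k=1$, then $\ 0\le\norm{G}_\infty-\norm{S_n(g)}\le C(\tau/n)^4\norm{G}_\infty$.
\end{enumerate}
\end{thm}

Part (i) is the rate of \cite{bg,tbr}, in the form needed to match Theorem~\ref{thm:main}. Part (ii) says that $n\ge C\tau(\norm{G}_\infty/\eps)^{1/4}$ suffices for additive error $\eps$, where $\tau$ can be taken from \eqref{eq:tau}. Since $W_{st}$ is a quadratic polynomial in $s$, the first factor of $S_n(g)$ is a sum of three copies of $T_n(g)$, each multiplied by a diagonal matrix on either side. A product with $S_n(g)$ therefore takes three experiments of length $n$. For SISO systems the same is true of its transpose, because $T_n(g)^{\mathsf T}=JT_n(g)J$.

Both the weights and the symmetry in \eqref{eq:S} are needed. Restricting $T_n(g)$ to symmetric inputs can only lower its norm. Suppose instead that some entrywise weighting of $T_n(g)$ alone has relative error $\eps$ on SISO systems in $\cF_1$. Testing it on $1$ and $z^{-1}$ bounds the weights on the first two diagonals by $1+\eps$. Testing it on $G=1+z^{-1}$ then gives $2(1-\eps)\le(1+\eps)\norm{T_n(g)}$, and the two-tap example of \cite{tbr} forces $\eps\ge c/n^2$.

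To prove Theorem~\ref{thm:upper}, normalize $\norm{G}_\infty=1$. In the next three lemmas, $G\in\cB_\tau$ has one input. We first complete $G$ to a vector of unit length. The following version of the Fej\'er--Riesz factorization is proved in the appendix.

\begin{lem}\label{lem:factor}
For every $\tau'>\tau$ there is a scalar function $H$, analytic on $e^{-1/\tau'}<\abs z<e^{1/\tau'}$ and satisfying $\abs H^2\le e(1+e)$ there, such that $\abs G^2+\abs H^2=1$ on the unit circle.
\end{lem}

For $u$ supported on $\abs t<N$, define a sequence $Au$ on all of $\mathbb Z$ by
\[
(Au)_s=\sum_t g_{s-t}\Bigl(1+\alpha_t(s-t)-\tfrac12\alpha_t^2(s-t)^2\Bigr)u_t .
\]
Let $A_nu$ be its restriction to $\abs s<N$, so that $S_n(g)=A_n\operatorname{diag}(\chi)^{-1}\frac{I+J}2$. Taking Fourier transforms gives
\begin{equation}\label{eq:fourier}
\widehat{Au}=GX_0+G'X_1+G''X_2,\qquad X_0=\widehat u,\quad X_1=j\,\widehat{\alpha u},\quad X_2=\tfrac12\widehat{\alpha^2u}.
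\end{equation}
The next lemma shows that the weights create no spurious gain on symmetric or antisymmetric inputs.

\begin{lem}\label{lem:energy}
If $u$ is real and is either even or odd, then $\norm{Au}_2\le\norm{\chi u}_2$.
\end{lem}

\begin{proof}
Let $U$ be the column vector obtained by appending $H$ to $G$. On the annulus of Lemma~\ref{lem:factor} we have $\abs U^2\le2e^2+e<18$, so Cauchy's estimate gives $\norm{U^{(l)}}_\infty\le\sqrt{18}\,l!\,(\tau')^l$. Put $f=\abs{U'}^2$. Since $f''=2\abs{U''}^2+2\re\ip{U'}{U'''}$, we obtain
\begin{equation}\label{eq:derivs}
\norm{U''}_\infty^2\le72(\tau')^4,\qquad\norm{f''}_\infty\le360(\tau')^4 .
\end{equation}
Differentiating $\abs U^2=1$ and $\abs{U'}^2=f$ gives
\[
\re\ip{U}{U'}=0,\qquad\re\ip{U}{U''}=-f,\qquad\re\ip{U'}{U''}=f'/2 .
\]
The functions $X_0,X_1,X_2$ are all real if $u$ is even, and all imaginary if $u$ is odd. Only the real parts above therefore enter the expansion
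\begin{equation}\label{eq:expand}
\abs{UX_0+U'X_1+U''X_2}^2=\abs{X_0}^2+f\bigl(\abs{X_1}^2-2\re X_0\overline{X_2}\bigr)+f'\re X_1\overline{X_2}+\abs{U''}^2\abs{X_2}^2 .
\end{equation}
By \eqref{eq:fourier}, the average of the left side is at least $\norm{Au}_2^2$. On the right, the first term has average $\norm u_2^2$, and the last has average at most $4\norm{U''}_\infty^2\norm{r^2u}_2^2$.

Write $f=\sum_lf_le^{-jl\theta}$. By Parseval's identity, the two middle terms together have average
\begin{equation}\label{eq:middle}
\sum_{s,t}f_{s-t}\Bigl[-\tfrac12(\alpha_s-\alpha_t)^2+\tfrac14(s-t)\alpha_s\alpha_t(\alpha_s-\alpha_t)\Bigr]u_su_t .
\end{equation}
Our choice of $\alpha$ gives
\[
\alpha_s-\alpha_t=-2(s-t)\beta_{st},\qquad\beta_{st}=\frac1{(N+s)(N+t)}+\frac1{(N-s)(N-t)} .
\]
The bracket in \eqref{eq:middle} thus equals $-(s-t)^2\Gamma_{st}$, where $\Gamma_{st}=2\beta_{st}^2+\frac12\alpha_s\alpha_t\beta_{st}$. The matrix $\beta$ is positive semidefinite, and by the Schur product theorem so is $\Gamma$. Also $\Gamma_{tt}\le4r_t^4$, because $\beta_{tt}\le r_t^2$.

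The numbers $-(s-t)^2f_{s-t}$ form the Toeplitz matrix of $f''$, which is at most $\norm{f''}_\infty I$ in the semidefinite order. By the Schur product theorem again, \eqref{eq:middle} is at most
\[
\norm{f''}_\infty\sum_t\Gamma_{tt}u_t^2\le4\norm{f''}_\infty\norm{r^2u}_2^2 .
\]
Collecting terms, using \eqref{eq:derivs}, and letting $\tau'$ decrease to $\tau$, we find
\[
\norm{Au}_2^2\le\norm u_2^2+1728\,\tau^4\norm{r^2u}_2^2\le\norm{\chi u}_2^2 .\qedhere
\]
\end{proof}

Next we exhibit an input for which this bound is nearly attained. Let $\varphi(t)=(1-t^2/N^2)^2$ for real $\abs t\le N$, and $\varphi(t)=0$ otherwise. Let $\phi$ be the restriction of $\varphi$ to the integers, scaled so that $\norm\phi_2=1$. Choose $\theta_0$ with $\norm{G(\theta_0)}=1$, and put $v_t=\phi_te^{j\theta_0t}$.

\begin{lem}\label{lem:test}
We have $\norm{\chi v}_2^2\le1+C(\tau/N)^4$ and $\norm{A_nv}_2\ge1-C(\tau/N)^4$.
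\end{lem}

\begin{proof}
The derivative $\varphi'$ is Lipschitz on $\R$ with constant $8/N^2$. For integers $\abs t<N$, we have $\alpha_t\varphi(t)=\varphi'(t)$ and $r_t^2\varphi(t)=4/N^2$. Also $\sum_t\varphi(t)^2\ge N/4$. Writing $(\Delta u)_t=u_{t+1}-u_t$, we conclude that each of the sequences
\[
r^2\phi,\qquad\alpha^2\phi,\qquad\Delta^2\phi,\qquad\Delta(\alpha\phi),\qquad\Delta\phi-\alpha\phi
\]
has $\ell^2$ norm $O(N^{-2})$. The bound on $r^2\phi$ proves the first claim.

Let $X_0,X_1,X_2$ be the functions in \eqref{eq:fourier} for $u=\phi$. They are real, $X_0$ and $X_2$ are even, and $X_1$ is odd. The operator $\Delta$ multiplies Fourier transforms by $e^{j\theta}-1$. On $[-\pi,\pi]$ we have $\abs\theta\le\frac\pi2\abs{e^{j\theta}-1}$ and $\abs{e^{j\theta}-1-j\theta}\le\theta^2/2$. The other four bounds therefore give
\begin{equation}\label{eq:moments}
\norm{X_2}_2+\norm{\theta^2X_0}_2+\norm{\theta X_1}_2+\norm{\theta X_0+X_1}_2=O(N^{-2}).
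\end{equation}
Modulation shifts each $X_l$ by $\theta_0$, so
\[
\sum_t(Av)_t\overline{v_t}=\int\bigl(G(\theta_0+\theta)X_0+G'(\theta_0+\theta)X_1+G''(\theta_0+\theta)X_2\bigr)X_0 .
\]
Expand $G$, $G'$ and $G''$ about $\theta_0$, to orders three, two and one respectively. The coefficient of $G(\theta_0)$ is $\int X_0^2=1$. The coefficients of $G'(\theta_0)$ and $G'''(\theta_0)$ vanish by parity. Parseval's identity gives $\int X_0X_2=\frac12\int X_1^2$, so the coefficient of $G''(\theta_0)$ is
\[
\int\Bigl(\tfrac12\theta^2X_0^2+\theta X_0X_1+X_0X_2\Bigr)=\tfrac12\int(\theta X_0+X_1)^2=O(N^{-4}).
\]
By \eqref{eq:moments} and Cauchy--Schwarz, the Taylor remainder is at most
\[
\norm{G^{(4)}}_\infty\int\abs{\theta^2X_0}\bigl(\abs{\theta^2X_0}+\abs{\theta X_1}+\abs{X_2}\bigr)\le CN^{-4}\norm{G^{(4)}}_\infty .
\]
With \eqref{eq:cauchy} and $\tau\ge1$, this shows that $\sum_t(Av)_t\overline{v_t}=G(\theta_0)+O((\tau/N)^4)$. The second claim follows, because $v$ is a unit vector supported on $\abs t<N$.
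\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For (i), the bound $\norm{T_n(g)}\le1$ is standard. Compressing $T_n(g)$ by $v$ in the time index gives the matrix $\int G(\theta_0+\theta)X_0^2$. As $X_0$ is even, this matrix differs from $G(\theta_0)$ by at most $\frac12\norm{G''}_\infty\int\theta^2X_0^2$. By \eqref{eq:cauchy} and \eqref{eq:moments}, that quantity is $O((\tau/N)^2)$.

For (ii), the matrix $S_n(g)$ is real, so its norm is attained on a real vector. Lemma~\ref{lem:energy} then gives $\norm{S_n(g)}\le1$.

For the reverse bound, set $\mathcal D(u)=\norm{\chi u}_2^2-\norm{A_nu}_2^2$. Since $A_n$ is real, $\mathcal D(v)=\mathcal D(\re v)+\mathcal D(\im v)$. The sequence $\im v$ is odd, so $\mathcal D(\im v)\ge0$ by Lemma~\ref{lem:energy}. Lemma~\ref{lem:test} now gives
\[
\mathcal D(\re v)\le\mathcal D(v)\le C(\tau/N)^4 .
\]

It remains to check that $\re v$ is not small. For $\abs\vartheta\le\pi$, the Dirichlet kernel $\sum_{\abs t\le l}\cos t\vartheta$ is nonnegative when $\abs\vartheta\le2\pi/(2l+1)$, and its absolute value is at most $\pi/\abs\vartheta$. It is therefore at least $-(2l+1)/2$ everywhere. The sequence $\phi^2$ is a nonnegative combination of indicators of the intervals $\abs t\le l$, and so
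\[
\norm{\re v}_2^2=\tfrac12+\tfrac12\sum_t\phi_t^2\cos2t\theta_0\ge\tfrac14 .
\]
The even vector $u=\chi\re v$ thus satisfies
\[
\norm{S_n(g)u}_2^2=\norm u_2^2-\mathcal D(\re v)\ge\bigl(1-4C(\tau/N)^4\bigr)\norm u_2^2 .
\]
Since $\norm{S_n(g)}\ge\norm{S_n(g)}^2$ and $N\ge n/2$, the proof is complete.
\end{proof}

\section{Comparison to FIR Identification}

Under additive output noise, the error of least-squares FIR identification does not depend on the gain of the system~\cite{coarse}. Tu, Boczar and Recht~\cite{tbr} contrasted this with the section, whose length must grow with the gain if a fixed additive accuracy is required.

Theorem~\ref{thm:main} shows that every linear surrogate shares this feature. Suppose that one has additive error $\eps$ on the systems in $\cF_d$ of norm at most $M$, where $d\ge10$. By homogeneity, it has relative error $\eps/M$. Once $M/\eps$ exceeds a universal constant, the least possible order is therefore
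\[
n\asymp d\,(M/\eps)^{1/2}\quad\text{if }k\ge2,\qquad\qquad n\asymp d\,(M/\eps)^{1/4}\quad\text{if }k=1 .
\]
These bounds concern the length of the vector being iterated. That length is the duration of an experiment whenever the iterate is played into the system. The bounds do not restrict an algorithm that first identifies $G$ and then computes offline.

One might hope for much faster convergence by feeding the output of one experiment into the next. A cascade of $\nu$ experiments, with fixed linear processing in between, produces a matrix whose entries are polynomials of degree at most $\nu$ in $g$. Because Lemma~\ref{lem:rank} allows affine pencils, it applies to such matrices too, at the cost of doubling the exponent.

\begin{thm}\label{thm:poly}
Let $d\ge10$ and $\nu\ge1$. Let $L(g)$ be a matrix with at most $kn$ columns whose entries are polynomials of degree at most $\nu$ in $g$. Suppose that $\bigl|\norm{L(g)}-\norm G_\infty^\nu\bigr|\le\eps\norm G_\infty^\nu$ for all $G\in\cF_d$. Then
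\[
\eps\ge c_\nu\min\{1,(d/n)^4\}\quad\text{if }k\ge2,
\qquad\qquad
\eps\ge c_\nu\min\{1,(d/n)^8\}\quad\text{if }k=1 .
\]
\end{thm}

\begin{proof}
We may assume that $\eps$ is positive and smaller than a suitable constant depending on $\nu$. Define $\cL$ by \eqref{eq:dilation}, and let $\norm P_\infty\le8$. The map $\sigma\mapsto\cL(1-\sigma P)$ is a polynomial of degree at most $\nu$, and its norm is at most $2^{\nu+1}$ on $[-\frac18,\frac18]$. By Lagrange interpolation, its coefficients have norm at most $C_\nu$. Hence, on this interval,
\[
\cL(1-\sigma P)=\cL(1)-\nu\sigma R_1(P)+O_\nu(\sigma^2),
\]
where $\nu R_1$ is the derivative of $\cL$ at $1$. The map $R_1$ is linear and has norm at most $C_\nu$. Its values have the block form \eqref{eq:dilation}, so they have rank at most $2kn$.

For $0<\sigma\le\frac18$ we have $\norm{1-\sigma P}_\infty=1-\sigma\mu(P)$. The hypothesis then gives
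\[
\lambda_{\max}\bigl(\cL(1-\sigma P)\bigr)=1-\nu\sigma\mu(P)+O_\nu(\sigma^2+\eps).
\]
Taking $\sigma=\sqrt\eps$ and comparing the last two displays, we obtain
\[
\lambda_{\min}\Bigl(\frac{I-\cL(1)}{\nu\sigma}+R_1(P)\Bigr)=\mu(P)+O_\nu(\sqrt\eps).
\]
After adding a multiple of the identity, this is a $(C_\nu\sqrt\eps,C_\nu)$-pencil. Lemma~\ref{lem:rank} gives $2kn\ge c_\nu\,dk\,\eps^{-b/8}$.
\end{proof}

\section{Conclusion}

We have determined, up to universal constants, how well the norm of a matrix that is linear in a real system can approximate its $\Hinf$-norm. With at least two inputs and two outputs, the Toeplitz section already has the best rate. With one input or one output, the weighted section squares the error, and no linear surrogate does better.

Two questions remain open. First, we have not analyzed noise. The weights in \eqref{eq:S} reach order $(n/\tau)^2$, so shorter experiments need not mean fewer noisy samples in total. Second, we do not know whether the exponents in Theorem~\ref{thm:poly} are attained, or whether a cascade of bounded depth can improve on the linear rates at all.

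\appendix
\section*{Appendix: Proof of Lemma~\ref{lem:factor}}

Let $\Phi(z)=1-G(1/z)^{\mathsf T}G(z)$, which is analytic on $e^{-1/\tau}<\abs z<e^{1/\tau}$. One of $z$ and $1/z$ has modulus at least one, and $\abs G\le1$ at that point. Hence $\abs\Phi\le1+e$. On the unit circle, $\Phi=1-\abs G^2\ge0$.

If $\Phi$ vanishes identically, take $H=0$. Otherwise, decrease $\tau'$ slightly, keeping $\tau'>\tau$, so that $\Phi$ has no zero on the boundary of $\mathbb A=\{e^{-1/\tau'}<\abs z<e^{1/\tau'}\}$.

Write $z^\sharp=1/\overline z$. Since $\Phi$ is real on the unit circle, $\Phi(z^\sharp)=\overline{\Phi(z)}$. Since it is nonnegative there, its zeros on the circle have even multiplicity. The finitely many zeros of $\Phi$ in $\mathbb A$ can therefore be listed, with multiplicity, as $w_1,w_1^\sharp,\dots,w_K,w_K^\sharp$.

Let $\mathfrak g(z,w)$ be the Green function of $\mathbb A$. It vanishes for $z\in\partial\mathbb A$, and $\mathfrak g(z,w)+\log\abs{z-w}$ is harmonic in $z$. The symmetry of $\mathbb A$ gives $\mathfrak g(z^\sharp,w^\sharp)=\mathfrak g(z,w)$. Define
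\[
V(z)=\tfrac12\log\abs{\Phi(z)}+\tfrac12\sum_{l=1}^K\bigl(\mathfrak g(z,w_l^\sharp)-\mathfrak g(z,w_l)\bigr),
\]
where terms with $w_l=w_l^\sharp$ are omitted. The sum vanishes on $\partial\mathbb A$ and on the unit circle, so $V=\frac12\log\abs\Phi$ on both.

Comparing singularities shows that $V-\sum_l\log\abs{z-w_l}$ extends to a harmonic function on $\mathbb A$. In particular $V$ is subharmonic, and the maximum principle gives $V\le\frac12\log(1+e)$.

Every harmonic function on an annulus has the form $\re F(z)+\beta\log\abs z$, with $F$ analytic and $\beta$ real. Write $V-\sum_l\log\abs{z-w_l}$ in this form, let $\beta_0$ be an integer nearest to $\beta$, and set
\[
H(z)=z^{\beta_0}e^{F(z)}\prod_{l=1}^K(z-w_l).
\]
Then $\log\abs H=V+(\beta_0-\beta)\log\abs z$. On the unit circle this gives $\abs H^2=\Phi=1-\abs G^2$. On $\mathbb A$ it gives $\abs H^2\le(1+e)e^{1/\tau'}\le e(1+e)$. \qed

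\end{document}
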